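# Distributed economic dispatch via a predictive scheme: A short convergence proof under bounded curvature

Claude

*Autonomous unpublished manuscript*

**Keywords:** Economic dispatch; Heterogeneous time-delay; Predictive control; Logarithmic barrier; Differential privacy

## Abstract

This paper gives a short proof of the convergence theorem of Chen, Chen, Xiang and Ren (2021) for predictive economic dispatch with heterogeneous delays. As in their work, the graph is connected and the curvature of the penalized costs is assumed to stay below a constant $M$ along the trajectory. The proof uses one subsequence and one delay-free Taylor expansion. It covers all control gains $0<\zeta\le 2/(M\lambda_N)$, where $\lambda_N$ is the largest Laplacian eigenvalue, allows more predictor gains, and halves the error bound. The published gain condition sometimes exceeds this threshold, and we show that the theorem is false beyond it. For the noisy scheme, we prove the convergence and accuracy claims under global curvature bounds and $\zeta<2/(M\lambda_N)$, and show that the differential privacy claim fails under the same bounds.

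## 1. Introduction

The economic dispatch (ED) problem asks a group of generators to meet a given demand at least cost. A classical distributed method lets neighbors exchange load in proportion to the difference of their marginal costs (Ho et al., 1980). Without delays, and for a suitable gain, the total cost decreases at every step. This monotonicity underlies the analyses of Xiao and Boyd (2006) and Wu and Lu (2019).

Earlier treatments of delays follow two approaches. One uses outdated information and bounds its effect, as in the Lyapunov–Krasovskii analysis of Doostmohammadian and Pequito (2026). The other replaces outdated information by a prediction, as Tan and Liu (2013) and Liu (2017) do for consensus. Chen et al. (2021) apply the second approach to ED with a logarithmic barrier. Their main convergence result, Theorem 1, bounds the limiting distance to the optimal dispatch. Their Theorem 2 concerns a variant with noisy messages.

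Prediction errors destroy the monotonicity of the cost. Chen et al. (2021) therefore use a composite Lyapunov function and estimate the cross terms between the optimization and prediction errors. We know of no other proof of their theorem. Our observation is that monotonicity need not be restored: it is enough to examine the steps at which the cost approaches its upper limit. The contributions are the following.

- We prove their Theorem 1, under its connectivity and curvature assumptions, for $\zeta\le2/(M\lambda_N)$. This contains the whole range supported by the original calculation. The printed condition drops a factor of 2 from that calculation, and we give a counterexample for every connected graph and every $\zeta>2/(M\lambda_N)$. Our proof thus covers every choice of graph, curvature bound and gains for which the printed theorem is true.
- For costs with global curvature bounds and $\zeta<2/(M\lambda_N)$, we prove the convergence and accuracy parts of their Theorem 2, with accuracy radius zero. The privacy part cannot be proved, because the infinite message sequence determines the initial state almost surely.

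The tools are classical, and we derive what we use. The delay-free descent inequality, with the condition $\zeta<2/(M\lambda_N)$, goes back to Xiao and Boyd (2006); see also Wu and Lu (2019). The limit-point argument is a variant of those of Zangwill (1969) and LaSalle (1976). The prediction error identity appears in Chen et al. (2021). The barrier estimate adapts the usual duality gap calculation (Boyd & Vandenberghe, 2004, Section 11.2). That vanishing noise obstructs privacy in stable algorithms was shown by Nozari et al. (2018); see also Nozari et al. (2017).

Sections 2 and 3 fix the notation and the problem. Section 4 contains the main proof, Section 5 treats the noisy scheme, and Section 6 concludes.

## 2. Mathematical preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. The $N\ge2$ generators are the nodes of an undirected graph $\mathcal G$ with Laplacian $\mathcal L$.

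**Assumption 1.** Any two nodes of $\mathcal G$ are joined by a path.

The symmetric matrix $\mathcal L$ then has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, and its kernel is spanned by $\mathbf 1$. Diagonalizing it gives $\|\mathcal Lg\|^2\le\lambda_N\,g^T\mathcal Lg$ for all $g\in\mathbb R^N$.

## 3. Problem formulation

Generator $i$ has capacity interval $[a_i,b_i]$ and cost $C_i(t)=\alpha_it^2+\beta_it+\gamma_i$ with $\alpha_i>0$. Put $\alpha=\min_i\alpha_i$. Let $P^*$ be the solution of

$$
\min\ C(P)=\sum_{i=1}^N C_i(P_i)\quad\text{s.t.}\quad \mathbf 1^TP=P_d,\quad a_i\le P_i\le b_i. \tag{1}
$$

For $\theta>0$, the penalized cost on the open box $B=\prod_i(a_i,b_i)$ is $f(P)=\sum_if_i(P_i)$, where

$$
f_i(t)=C_i(t)-\frac1\theta\big(\ln(t-a_i)+\ln(b_i-t)\big). \tag{2}
$$

The initial state lies in $X=\{P\in B:\mathbf 1^TP=P_d\}$. Since $f$ is strictly convex and tends to infinity at the boundary of $B$, it has a unique minimizer $P^\theta$ on $X$. By the Lagrange condition and Assumption 1, for $x\in X$,

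$$
x=P^\theta\iff\nabla f(x)\in\mathbb R\mathbf 1\iff\mathcal L\nabla f(x)=0. \tag{3}
$$

Chen et al. (2021, Eq. (5)) assume throughout that the outputs stay far enough from the capacity limits that $f_i''\le\overline M_i$. We put $M=\max_i\overline M_i$ and use only the following part of that hypothesis.

**Assumption 2.** The outputs and their predictions remain in $B$, so that the iteration is defined, and $f_i''(P_i(K))\le M$ for all $i$ and all $K\ge0$.

In particular, $M\ge2\alpha$. The control objective in their Theorem 1 is

$$
\lim_{K\to\infty}\|P(K)-P^*\|\le\xi,\qquad \xi=\sqrt{\frac{NM}{\theta\alpha^2}}. \tag{4}
$$

## 4. The predictive control scheme

Agent $i$ has delay $\tau_i\ge1$ and uses the prediction $\hat P_i(K)=\hat P_i(K|K-\tau_i)$. An agent without delay simply uses $\hat P_i(K)=P_i(K)$. The scheme of Chen et al. (2021, Eqs. (6)–(9)) is

$$
P(K+1)=P(K)+U(K),\qquad U(K)=-\zeta\mathcal L\nabla f\big(\hat P(K)\big), \tag{5}
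$$

with the predictor

$$
\hat P_i(K+1|K)=\hat P_i(K|K-1)+k_f\big(P_i(K)-\hat P_i(K|K-1)\big)+U_i(K), \tag{6}
$$

$$
\hat P_i(K+k|K)=\hat P_i(K+k-1|K)+U_i(K+k-1),\quad k=2,\dots,\tau_i. \tag{7}
$$

The recursions of agent $i$ start at time $-\tau_i$. Its first prediction and its inputs before time $0$ are arbitrary constants.

The plant and the predictor add the same inputs. Hence (6) multiplies the error $\delta_i(K)=P_i(K)-\hat P_i(K|K-1)$ by $1-k_f$, while (7) carries it forward unchanged, so that $P_i(K)-\hat P_i(K)=\delta_i(K-\tau_i+1)$. Whatever the inputs are, it follows that

$$
P(K)-\hat P(K)=(1-k_f)^K\big(P(0)-\hat P(0)\big). \tag{8}
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let*

$$
0<\zeta\le\frac{2}{M\lambda_N},\qquad 0<k_f<2. \tag{9}
$$

*Then, for any delays, the scheme (5)–(7) satisfies $P(K)\to P^\theta$, and*

$$
\|P^\theta-P^*\|\le\sqrt{\frac{N}{2\alpha\theta}}\le\frac\xi2 .
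$$

*In particular, (4) holds.*

**Proof.** The function $f_i''(t)=2\alpha_i+\theta^{-1}\big((t-a_i)^{-2}+(b_i-t)^{-2}\big)$ is strictly convex and tends to infinity at $a_i$ and $b_i$. The set $D=\{x\in X: f_i''(x_i)\le M\text{ for all }i\}$ is therefore compact. It contains every $P(K)$, by Assumption 2 and $\mathbf 1^T\mathcal L=0$.

Let $\ell=\limsup_K f(P(K))$. Choose $K_n\to\infty$ such that $f(P(K_n+1))\to\ell$ and $P(K_n)$ converges to some $x\in D$. Put $g=\nabla f(x)$. By (8), $\hat P(K_n)\to x$, so $P(K_n+1)\to y=x-\zeta\mathcal Lg\in D$. Thus

$$
f(y)=\ell\ge f(x).
$$

Suppose $y\ne x$. Taylor's formula gives a point $z$ strictly between $x$ and $y$ with

$$
\begin{aligned}
f(y)-f(x)&=-\zeta g^T\mathcal Lg+\frac12\sum_if_i''(z_i)(y_i-x_i)^2\\
&<-\zeta g^T\mathcal Lg+\frac{M\zeta^2}{2}\|\mathcal Lg\|^2
\le-\zeta\Big(1-\frac{\zeta M\lambda_N}{2}\Big)g^T\mathcal Lg\le0 .
\end{aligned}\tag{10}
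$$

The first inequality is strict because strict convexity of $f_i''$ gives $f_i''(z_i)<M$ whenever $y_i\ne x_i$. This contradicts $f(y)\ge f(x)$. Hence $\mathcal Lg=0$, and (3) gives $y=x=P^\theta$. So $\ell$ is the minimum of $f$ on $X$. Every limit point of $P(K)$ has cost at most $\ell$ and must equal $P^\theta$. By compactness, $P(K)\to P^\theta$.

For the error bound, put $u=P^\theta-P^*$. Optimality gives $\nabla C(P^*)^Tu\ge0$ and $\nabla f(P^\theta)^Tu=0$. Therefore

$$
2\alpha\|u\|^2\le\big(\nabla C(P^\theta)-\nabla C(P^*)\big)^Tu
\le\frac1\theta\sum_i\Big(\frac{P_i^\theta-P_i^*}{P_i^\theta-a_i}+\frac{P_i^*-P_i^\theta}{b_i-P_i^\theta}\Big)\le\frac N\theta ,
$$

since in each bracket one fraction is nonpositive and the other is at most $1$. Finally, $M\ge2\alpha$ gives $N/(2\alpha\theta)\le\xi^2/4$. □

**Remark 1.** The prediction error disappears in the limit, before any estimate is made. This removes the composite Lyapunov function of the original proof, together with its mean-value expansion of the gradient error, its completion of squares, and its spectral analysis of an auxiliary matrix. The argument applies to any predictor whose error tends to zero, however slowly.

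We next compare (9) with the published hypotheses,

$$
\zeta<\frac{4\lambda_2}{(M+1)\lambda_N^2},\qquad 1-\frac{\sqrt2\,\alpha}{M}\le k_f<1. \tag{11}
$$

The range of $k_f$ in (11) lies in $(0,1)$, so it is covered. As for $\zeta$, the eigenvalue estimate after Eq. (25) of Chen et al. (2021) contains the factor $2M+1$, which becomes $M+1$ in their next sentence. The bound supported by that estimate is

$$
\frac{4\lambda_2}{(2M+1)\lambda_N^2}<\frac{2}{M\lambda_N},
$$

so it is covered too. Even the printed range (11) lies within (9) when $2M\lambda_2\le(M+1)\lambda_N$. Otherwise, for instance on a complete graph with $M>1$, it admits gains above our threshold. The statement is false for all such gains.

**Proposition 1.** *Fix a connected graph, any delays, $M>0$ and $\zeta>2/(M\lambda_N)$. There are a problem (1), a parameter $\theta$ and an initialization such that, for every $k_f$, Assumption 2 holds and $\|P(K)-P^*\|=1/2>\xi$ for all $K$.*

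**Proof.** Put $h=2/(\zeta\lambda_N)<M$. Take $v$ with $\mathcal Lv=\lambda_Nv$ and $\|v\|=1/2$, so that $\mathbf 1^Tv=0$. Set

$$
[a_i,b_i]=[0,2],\quad P_d=N,\quad \beta_i=\frac{2}{\theta(1-v_i^2)},\quad \alpha_i=\frac{h-\beta_i}{2},\quad\gamma_i=0 .
$$

As $\theta\to\infty$, we have $\alpha_i\to h/2$ and $\xi\to0$. Fix $\theta$ so large that $\alpha>0$, $\xi<1/2$ and $h+8/\theta\le M$. Then $f_i''\le M$ on $[1/2,3/2]$. Since $C_i'(1)=h$ for all $i$, we have $P^*=\mathbf 1$. Moreover,

$$
f_i'(1+s)=2\alpha_i(1+s)+\beta_i+\frac{2s}{\theta(1-s^2)}
$$

gives $\nabla f(\mathbf 1\pm v)=h(\mathbf 1\pm v)$. Start at $P(0)=\mathbf 1+v$ with exact predictions, which remain exact by (8). Since $\zeta h\lambda_N=2$, the update (5) maps $\mathbf 1\pm v$ to $\mathbf 1\mp v$. Hence $P(K)=\mathbf 1+(-1)^Kv$. □

## 5. Privacy preservation

In Algorithm 1 of Chen et al. (2021), the agents send noisy messages $m(K)$ and apply the corresponding input:

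$$
m(K)=\nabla f\big(\hat P(K)\big)+\omega(K),\qquad U(K)=-\zeta\mathcal Lm(K). \tag{12}
$$

The $\omega_i(K)$ are independent, centered Laplace variables of scale $\varphi_i^K$, where $0<\varphi_i<1$. As in their analysis, the predictor uses the applied input, so (8) still holds. We recall the two properties that they consider.

**Definition 1.** Given $\sigma>0$, the scheme is *$\epsilon$-differentially private* if changing one coordinate of $P(0)$ by at most $\sigma$ multiplies the probability of any measurable set of message sequences by at most $e^\epsilon$.

**Definition 2.** The scheme is *$(p,r)$-accurate* if, from every feasible initial state, $P(K)$ has a limit with mean $P^\theta$ that lies within distance $r$ of $P^\theta$ with probability at least $1-p$.

Laplace noise is unbounded, so $P(1)$ leaves $B$ with positive probability. For the cost (2), $\mathbb Ef(P(K))$ then has no finite value. The original proof applies the curvature bounds to every noise realization, and we make this explicit.

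**Assumption 3.** The costs (2) are replaced by functions $f_i\in C^2(\mathbb R)$ with $2\alpha\le f_i''\le M$ everywhere, and $P^\theta$ denotes the minimizer of their sum subject to $\mathbf 1^TP=P_d$.

For example, one may keep (2) on an interval where $f_i''\le M$ and continue it by its quadratic Taylor polynomials at the endpoints. The minimizer is unchanged if these intervals contain its coordinates. The next theorem treats both the literal costs (2) and Assumption 3.

**Theorem 2.** *Consider the noisy scheme (12) under Assumption 1, with $\zeta>0$ and $0<k_f<2$.*

*(a) For the costs (2) and $\zeta\le2/(M\lambda_N)$, we have $P(K)\to P^\theta$ almost surely on the event that Assumption 2 holds.*

*(b) Under Assumption 3 and $\zeta<2/(M\lambda_N)$, we have $P(K)\to P^\theta$ almost surely and $\mathbb Ef(P(K))\to f(P^\theta)$. Hence the scheme is $(p,r)$-accurate for all $p\in(0,1)$ and $r\ge0$.*

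*(c) Under Assumption 3, the scheme is not $\epsilon$-differentially private for any finite $\epsilon$. The same holds for the costs (2), provided that from some initial state the iteration remains defined forever with positive probability.*

**Proof.** Since $\sum_K\mathbb E\|\omega(K)\|^2=\sum_{K,i}2\varphi_i^{2K}<\infty$, we have $\omega(K)\to0$ almost surely. On that event, $m(K_n)\to g$ in the proof of Theorem 1, which then applies unchanged. This proves (a).

For (b), let $S=\mathcal L^{1/2}$, which is invertible on $\mathbf 1^\perp$. Write $P(K)-P^\theta=Sz(K)$ with $z(K)\perp\mathbf 1$. This is the standard change of variables for weighted gradient methods. The mean-value theorem gives $\nabla f(P(K))-\nabla f(P^\theta)=H_KSz(K)$, where $H_K$ is diagonal with entries in $[2\alpha,M]$. With $e(K)=m(K)-\nabla f(P(K))$, we obtain

$$
z(K+1)=(I-\zeta SH_KS)z(K)-\zeta Se(K).
$$

On $\mathbf 1^\perp$, the symmetric matrix $SH_KS$ has its spectrum in $[2\alpha\lambda_2,M\lambda_N]$. Hence

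$$
\|z(K+1)\|\le\rho\|z(K)\|+\zeta\sqrt{\lambda_N}\,\|e(K)\|,
$$

where $\rho=\max\{|1-2\zeta\alpha\lambda_2|,|1-\zeta M\lambda_N|\}<1$. Since $\|e(K)\|\le M\|\hat P(K)-P(K)\|+\|\omega(K)\|$, the root mean square of $\|e(K)\|$ decays geometrically. By Minkowski's inequality, so does that of $\|z(K)\|$. Thus $\sum_K\mathbb E\|P(K)-P^\theta\|^2<\infty$, which gives convergence almost surely and in mean square. The expected cost converges because

$$
0\le f(P(K))-f(P^\theta)\le\frac M2\|P(K)-P^\theta\|^2 .
$$

For (c), in either model $f_i'$ maps its domain bijectively onto $\mathbb R$, and its inverse is $1/(2\alpha)$-Lipschitz. So $\|(\nabla f)^{-1}(m(K))-\hat P(K)\|\le\|\omega(K)\|/(2\alpha)$. Also, $P(K)=P(0)-\zeta\mathcal L\sum_{t=0}^{K-1}m(t)$. By (8), almost every infinite run therefore satisfies

$$
P(0)=\lim_{K\to\infty}\Big[(\nabla f)^{-1}\big(m(K)\big)+\zeta\mathcal L\sum_{t=0}^{K-1}m(t)\Big]. \tag{13}
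$$

Take an initial state $P'$ from which the run is infinite with positive probability; under Assumption 3, any state will do. Consider the measurable set of message sequences for which the limit in (13) exists and equals $P'$. It has positive probability from $P'$ and probability zero from every other initial state. This violates Definition 1. □

**Remark 2.** Theorem 2 of Chen et al. (2021) is stated for $\zeta<\min\{4\lambda_2/(M\lambda_N^2),\,4/(\alpha\lambda_N)\}$. Its proof uses $\zeta<2\lambda_2/(M\lambda_N^2)$, which part (b) covers.

Part (b) fails for every $\zeta\ge2/(M\lambda_N)$. Take $f_i(t)=Mt^2/2$, exact predictions, and a unit vector $v$ with $\mathcal Lv=\lambda_Nv$. Then $w(K)=v^T(P(K)-P^\theta)$ obeys

$$
w(K+1)=(1-\zeta M\lambda_N)w(K)-\zeta\lambda_Nv^T\omega(K).
$$

So $\mathbb Ew(K)^2$ is nondecreasing and positive for $K\ge1$, while $f(P(K))-f(P^\theta)\ge Mw(K)^2/2$.

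**Remark 3.** The published privacy argument matches the messages of two runs that start $\sigma$ apart by a noise shift of order $(1-k_f)^K$. However, equal messages produce equal inputs, so the outputs stay $\sigma$ apart forever. The required shift is asymptotically at least $2\alpha\sigma$ in magnitude and does not decay.

## 6. Conclusion

On a connected graph with curvature at most $M$ along the trajectory, convergence of the predictive dispatch scheme follows from one delay-free descent step at a suitable limit point. The resulting condition $\zeta\le2/(M\lambda_N)$ is independent of the delays and cannot be weakened on any connected graph. Under global curvature bounds and the strict gain inequality, the noisy scheme also reaches the penalized optimum exactly, but it is not differentially private.
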